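# Exact Recovery Thresholds for $H^s$ Wavelet Interpolation with Rough Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when minimizing a Sobolev seminorm restores randomly lost wavelet coefficients without any error. Consider a compactly supported orthonormal tensor product wavelet basis with $N$ vanishing moments and Sobolev exponent $s_*$, and let the coefficients of all scales be lost independently at a fixed rate. We prove that the $H^s$ model has a critical loss rate strictly between 0 and 1 exactly when $s_*<s<N$. For the $H^1$ model with the four-tap Daubechies wavelet on the line, and loss probability $\min(1,\theta/j)$ at level $j$, recovery of all $H^1$ signals is almost surely exact if and only if $\theta\le 35/18$.

## 1 Introduction

This paper asks when variational wavelet interpolation makes no error at all.

In wavelet interpolation, some coefficients of a signal $z$ have been lost, and they are filled in so that the reconstruction has the least possible energy. The total variation [3] and the $H^1$ seminorm are two common energies. For the $H^1$ model with a $C^2$ wavelet $\psi$, Chan, Zhou and Zhou [4] bound the error in each coefficient by a multiple of $\epsilon^2\|z\|_{H^1}\|\psi\|_{H^1}$, where $\epsilon$ is the local size of the lost regions.

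The two simplest orthonormal wavelets, those of Haar and of Daubechies with four taps, do not belong to $H^1$. The bound of [4] is then infinite, which suggests that the model breaks down. For finitely many losses the opposite happens. Every wrong choice of the missing coefficients has infinite energy, so recovery is exact. For infinitely many losses, singularities from different scales may cancel. How many coefficients can be lost before this becomes possible?

Exact recovery theorems usually rest on sparsity, as in [2], and we assume none. The closest earlier results concern the Haar coefficients of smooth functions. Extending work of Golubov and Bočkarev, Garrigós, Seeger and Ullrich [8, Theorem 1.6] show that for $1/2<s<1$ the space $H^s(\mathbb R)$ is a proper closed subspace of the space defined by the corresponding Haar coefficient norm. Thus the coefficients are redundant, but the theorem does not say which sets of them can be discarded. For $s\ge N$, exact recovery at any loss rate below 1 is elementary, because rescaled fine coefficients converge to $N$th derivatives. That case is close to the completeness theorem of Filippov and Oswald [7]. Jaffard's lacunary wavelet series [10] also have random supports, but their amplitudes are prescribed, whereas ours may be chosen to cancel. We know of no earlier threshold result in the range $s_*\le s<N$.

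We treat the $H^s$ model for all real, compactly supported, orthonormal multiresolution wavelets and their tensor products. If coefficients are lost independently with probability $p\in(0,1)$, exact recovery fails for $s\le s_*$ and holds for $s\ge N$. In between there is a critical rate $p_c(s)\in(0,1)$, and
$$p_c(s)\sim\frac{\log 4}{\gamma}(s-s_*)\quad(s\downarrow s_*),\qquad 1-p_c(s)\sim\frac{\log4}{\kappa}(N-s)\quad(s\uparrow N),$$
with explicit constants $\gamma$ and $\kappa$. At $s=s_*$, with loss probabilities $p_j=O(1/j)$ at level $j$, we obtain a necessary and sufficient condition resembling Shepp's criterion for random covering [13]. The one-dimensional Haar basis is excluded from this condition, and for it we prove the first asymptotic formula only up to constant factors. We also give an error bound for noisy data on finitely many levels.

The proofs use the transfer operator theory of wavelet regularity [6], [9], [15]. Renormalized scale invariant energies, and their estimation by primal and dual test vectors, are ideas from analysis on fractals [1], [12]. A related threshold occurs in Kalman filtering with lost observations [14]. Our main step, Lemma 3.5, constructs primal and dual vectors whose growth rates match to first order in the selection probability.

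Section 2 describes the model and Section 3 contains the energy estimates. The thresholds are proved in Section 4, and an example is computed in Section 5.

## 2 The $H^s$ model with random losses

Let $\phi$ and $\psi$ be the real, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis, with $\int\phi=1$; see [5]. Their filters $m_0(t)$ and $m_1(t)=e^{-\mathrm it}\overline{m_0(t+\pi)}$ satisfy
$$|m_0(t)|^2+|m_0(t+\pi)|^2=1,\qquad |m_0(t)|^2=\cos^{2N}(t/2)\,\ell(t).\tag{2.1}$$
Here $N\ge1$ is the number of vanishing moments, and $\ell\ge0$ is an even trigonometric polynomial with $\ell(0)=1$ and $\ell(\pi)>0$. We have $\psi=\Psi^{(N)}$, where $\Psi$ is compactly supported and $\int\Psi\ne0$. The Sobolev exponent is $s_*=\sup\{s:\psi\in H^s\}$.

For $S\subset\{1,\dots,d\}$, let $\psi^S$ be the tensor product on $\mathbb R^d$ with factor $\psi$ in the variables of $S$ and $\phi$ in the others. For $j\ge0$, let $\Lambda_j$ consist of the indices $\lambda=(j,k,S)$ with $k\in\mathbb Z^d$ and $S\neq\emptyset$, and put $\psi_\lambda=2^{jd/2}\psi^S(2^j\cdot-k)$. Let $\Lambda_{-1}$ index the integer translates of $\psi^\emptyset$. We write $|\lambda|=j$ for $\lambda\in\Lambda_j$. The functions with $|\lambda|<n$ span the multiresolution space $V_n$, and $P_n$ is the $L^2$ projection onto it. The $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and $|f|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat f|^2$.

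Let $z\in H^s(\mathbb R^d)$, $s>0$, and let $I$ be the set of lost indices. The $H^s$ interpolation problem is
$$\min_{u\in H^s}|u|_s\quad\text{subject to}\quad\langle u,\psi_\lambda\rangle=\langle z,\psi_\lambda\rangle\ \text{ for }\lambda\notin I.\tag{2.2}$$
For $s=1$ this is the model of [4]. We call the model *exact* if $z$ is the unique minimizer for every $z\in H^s$. Put
$$Z_s(I)=\{f\in H^s:\langle f,\psi_\lambda\rangle=0\text{ for all }\lambda\notin I\}.$$
If $Z_s(I)=\{0\}$, then $z$ is the only admissible function. Otherwise, a nonzero element of $Z_s(I)$ has the same data as the zero signal, and no method recovers both. Hence exactness is equivalent to $Z_s(I)=\{0\}$.

Let each index of level $j$ be lost independently with probability $p_j$. Exactness means that the received $\psi_\lambda$ span a dense subspace of $H^{-s}$. This is a measurable event, invariant under the ergodic action of integer translations, so it has probability 0 or 1.

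When all $p_j$ equal $p\in(0,1)$, there is therefore a deterministic critical order $\sigma(p)$. The model is almost surely exact for $s>\sigma(p)$ and almost surely not exact for $s<\sigma(p)$. Since $Z_s(I)$ grows with $I$, the function $\sigma$ is nondecreasing. Similarly, $p_c(s)$ denotes the supremum of the $p\in[0,1)$ for which the model is almost surely exact.

Constants $C$ may depend on $\psi$, $d$ and $s$, and on the implied constant in a hypothesis such as $p_j=O(1/j)$. They never depend on the levels. Integrals over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ use normalized measure.

## 3 Estimates for two scale invariant energies

For $s\ge s_*$ the usual wavelet characterization of $H^s$ fails, so we begin with a substitute. Let $\Delta_{j,i}$ be the forward difference of step $2^{-j}$ in the $i$th variable, and define
$$D_j(f)^2=\sum_{i=1}^d\|\Delta_{j,i}^NP_jf\|_2^2 .$$

**Lemma 3.1** *For $f\in L^2$ and $0\le s\le N$,*
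$$\|P_{j+1}f-P_jf\|_2+D_j(f)\le CD_{j+1}(f),\qquad D_j(f)\le C2^{-js}|f|_s.\tag{3.1}$$
*If $0<s<N$, then $f\in H^s$ if and only if $\sum_j4^{js}D_j(f)^2<\infty$.*

**Proof** The filter $m_1$ is divisible by $(1-e^{-\mathrm it})^N$. Hence the coefficients of level $j$ and type $S$ are obtained by finite filtering from $N$th differences, in a direction $i\in S$, of the scaling coefficients of $P_{j+1}f$. Also $P_j$ commutes with $\Delta_{j,i}=(2+\Delta_{j+1,i})\Delta_{j+1,i}$. These two facts give the first inequality.

Put $\Omega_j^2=\sum_i\|\Delta^N_{j,i}f\|_2^2$. By Plancherel's theorem, the remaining assertions hold with $\Omega_j$ in place of $D_j(f)$. They pass to $D_j(f)$ because
$$D_j(f)\le\Omega_j\le D_j(f)+C\|f-P_jf\|_2,\qquad\|f-P_jf\|_2^2\le C\sum_{n>j}D_n(f)^2.\qquad\square$$

Next, define the transfer operator $\mathcal T$ by
$$(\mathcal Tu)(2t)=\ell(t)u(t)+\ell(t+\pi)u(t+\pi).$$
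It preserves the space $E_M$ of real trigonometric polynomials of degree at most $M$, for any $M\ge\deg\ell$. The following fact is essentially known [9].

**Lemma 3.2** *There are $\rho>1$, an even and strictly positive $w\in E_M$, and a linear functional $\nu$ on $E_M$ with $\mathcal Tw=\rho w$, $\nu\circ\mathcal T=\rho\nu$ and $\nu(w)=1$. For $u\in E_M$, the functions $\rho^{-r}\mathcal T^ru$ converge uniformly and geometrically to $\nu(u)w$. If $u\ge0$ and $u\neq0$, then $\nu(u)>0$.*

**Proof** Call $t'\in\mathbb T$ a child of $t$ if $2t'=t$ and $\ell(t')>0$. By (2.1) every point has a child, so the number of its descendants in generation $r$ is nondecreasing in $r$.

If this number stayed bounded, there would be an infinite chain with $2t_{n+1}=t_n$ and $\ell(t_n+\pi)=0$. As $\ell$ has finitely many zeros, the chain would contain a cycle of the doubling map on which $|m_0|=1$. This cycle is not $\{0\}$, since $\ell(\pi)>0$. Cohen's criterion [5, §6.3] states that no such cycle exists when the translates of $\phi$ are orthonormal.

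Thus the open sets of points with more than $2M$ descendants in generation $r$ increase to $\mathbb T$, and one of them equals $\mathbb T$. For that $r$, the operator $\mathcal T^r$ maps every nonzero nonnegative element of $E_M$ to a strictly positive one. By the Perron–Frobenius theorem for cones [11], the spectral radius $\rho$ is a simple, strictly dominant eigenvalue with strictly positive right and left eigenvectors. Simplicity makes $w$ even. Finally, $\rho w(0)=w(0)+\ell(\pi)w(\pi)$ gives $\rho>1$. $\square$

We can now define the first energy. Put $\delta(t)=(2-2\cos t)^N$ and $W=\delta w$. For $x\in V_j$, let $\hat c_j$ be the Fourier series of its coefficients in the orthonormal scaling basis of $V_j$, and set
$$[x]_j^u=\sum_{i=1}^d\int_{\mathbb T^d}|\hat c_j(\xi)|^2\,\delta(\xi_i)u(\xi_i)\,d\xi .$$
In particular, $[x]_j^1=D_j(x)^2$. The identities
$$\hat c_{j+1}(\xi)=\hat c_j(2\xi)\prod_i\sqrt2\,m_0(\xi_i),\qquad |m_0(t)|^2\delta(t)=4^{-N}\delta(2t)\ell(t)$$
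give
$$[x]_{j+1}^u=4^{-N}[x]_j^{\mathcal Tu}.\tag{3.2}$$
Therefore $Q(x)=(4^N/\rho)^j[x]_j^w$ does not depend on $j$. It defines an inner product $Q(\cdot,\cdot)$ on $\bigcup_jV_j$.

For a fixed nonzero $x$ in this union, $D_j(x)^2\asymp(\rho/4^N)^j$ as $j\to\infty$. This tends to zero by continuity of translation, so $\rho<4^N$. Lemma 3.1 now gives the known formula $s_*=N-\log_4\rho\in(0,N)$ of [6], [15], together with
$$Q(x)\asymp4^{js_*}D_j(x)^2\quad(x\in V_j),\qquad V_j\cap H^{s_*}=\{0\}.\tag{3.3}$$

The second energy is the norm of order $-N$ given by
$$\|x\|_-^2=(2\pi)^{-d}\int_{\mathbb R^d}\frac{|\hat x(\xi)|^2}{\omega(\xi)}\,d\xi,\qquad\omega(\xi)=\sum_i\xi_i^{2N}.$$

Define a trigonometric polynomial $h\ge0$ by
$$h(2t)=\rho^{-2}\,\ell(t)\ell(t+\pi)\big(W(t)-W(t+\pi)\big)^2.$$
It is nonzero because $W(0)=0<W(\pi)$. Enlarging $M$ changes neither $\rho$ nor $w$, so we may assume $h\in E_M$. Our two constants are
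$$\gamma=\frac{\nu(h)}{Q(\psi^{\{1\}})}>0,\qquad\kappa=\frac{(\int\Psi)^2}{\|\psi^{\{1\}}\|_-^2}>0.\tag{3.4}$$

The two energies have a common structure. Consider closed subspaces $X_0\subset X_1\subset\cdots$ of a real Hilbert space with inner product $(\cdot,\cdot)$, and unit vectors $e_\lambda\in X_{j+1}$ for $\lambda\in\Lambda_j$, $j\ge0$. For constants $g>0$ and $0<\vartheta<1$, we consider the following conditions, required for all $j,r\ge0$ and $x\in X_j$:

- **(A)** $\ \|x+\sum_{\lambda\in\Lambda_j}c_\lambda e_\lambda\|^2\asymp\|x\|^2+\sum c_\lambda^2$.
- **(B)** $\ \big|\sum_{\lambda\in\Lambda_{j+r}}(x,e_\lambda)^2-g\|x\|^2\big|\le C\vartheta^r\|x\|^2$.
- **(C)** $\ (x,e_\lambda)^2\le C\vartheta^r\|x\|^2$ for every $\lambda\in\Lambda_{j+r}$.

For both energies, dilation reduces these conditions to $j=0$.

**Lemma 3.3** *Let $X_j$ be the completion of $V_j$ under $Q$, and let $e_\lambda=\psi_\lambda/Q(\psi_\lambda)^{1/2}$. Then (A) and (B) hold with $g=\gamma$. Condition (C) holds unless $d=1$ and $\psi$ is the Haar wavelet.*

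**Proof** By density we may take $x\in V_0$. Condition (A) follows from (3.1), (3.3) and the triangle inequality.

The form $Q$ is a sum of $d$ tensor products, each using the one-dimensional form in one variable and the $L^2$ product in the others. Hence $Q(x,\psi^S(\cdot-k))=0$ if $|S|\ge2$. For $S=\{i\}$, these numbers are the Fourier coefficients of $\hat c_0(\xi)K(\xi_i)$, where
$$K(2t)=4^{s_*}m_0(t)\overline{m_1(t)}\,\big(W(t)-W(t+\pi)\big).$$
By (2.1), $|K|^2=\delta h$. Applying this at level $r$ and using (3.2), we find
$$\sum_{\lambda\in\Lambda_r}Q(x,e_\lambda)^2=\frac{4^{rs_*}[x]_r^h}{Q(\psi^{\{1\}})}=\frac{[x]_0^{\rho^{-r}\mathcal T^rh}}{Q(\psi^{\{1\}})}.$$
Lemma 3.2 now gives (B).

For (C), let $G\ge0$ be a continuous ratio of trigonometric polynomials with $G(t)+G(t+\pi)=1$, and define
$$(\mathcal H_Gu)(2t)=\sqrt{G(t)/2}\;u(t)+\sqrt{G(t+\pi)/2}\;u(t+\pi).$$
The Cauchy–Schwarz inequality gives $\mathcal H_G^r1(t)\le1$, with equality only if $G=1/2$ at all $2^r$ solutions of $2^rt'=t$. If $G\not\equiv1/2$, this is impossible for large $r$. Since $\mathcal H_G$ is a positive operator, $\|\mathcal H_G^r1\|_\infty$ then decays geometrically.

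We use $G_0=|m_0|^2$ and $G_1(t)=\ell(t)w(t)/(\rho w(2t))$. Note that $4^{s_*}|m_0(t)|^2W(t)=G_1(t)W(2t)$ and $|K|\le C\sqrt W$. Bounding a Fourier coefficient by the $L^1$ norm gives, for $\lambda=(r,k,\{i\})$,
$$\begin{aligned}|Q(x,e_\lambda)|&\le C2^{rs_*}\int_{\mathbb T^d}|\hat c_r(\xi)|\sqrt{W(\xi_i)}\,d\xi\\&=C\int_{\mathbb T^d}|\hat c_0(\xi)|\sqrt{W(\xi_i)}\;\mathcal H_{G_1}^r1(\xi_i)\prod_{l\ne i}\mathcal H_{G_0}^r1(\xi_l)\,d\xi\\&\le C\,Q(x)^{1/2}\,\|\mathcal H^r_{G_1}1\|_\infty\|\mathcal H^r_{G_0}1\|_\infty^{d-1}.\end{aligned}$$
As $G_0(0)=1$, this proves (C) unless $d=1$ and $G_1\equiv1/2$.

In that case $2\ell(t)w(t)=\rho w(2t)$ for all complex $t$. The finite zero set of $w$ in $\mathbb C/2\pi\mathbb Z$ is then invariant under doubling. It is therefore real, and so empty. Thus $w$ is constant and $\ell\equiv1$. Equation (2.1) forces $N=1$, which gives the Haar filter. $\square$

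**Lemma 3.4** *Let $X_j=\{x\in V_j:\|x\|_-<\infty\}$, and let $e_\lambda=\psi_\lambda/\|\psi_\lambda\|_-$. Then*
$$\|x\|_2\le C2^{jN}\|x\|_-\qquad(x\in X_j),\tag{3.5}$$
*the spaces $X_j$ are complete, and (A), (B), (C) hold with $g=\kappa$.*

**Proof** The series $\sum_k|\hat\phi(t+2\pi k)|^2=1$ converges uniformly on $[-\pi,\pi]$ by Dini's theorem. Hence a fixed ball carries at least half of $\int|\hat x|^2$ for every $x\in V_0$. This proves (3.5) and completeness.

For $i\in S$, write $\psi^S=\partial_i^N\Psi^{S,i}$, where $\Psi^{S,i}$ has $\Psi$ as its $i$th factor. Since $\|\partial_i^NF\|_-\le\|F\|_2$, a sum $f=\sum_{\Lambda_0}c_\lambda\psi_\lambda$ satisfies $\|f\|_-\le C\|c\|_{\ell^2}$. Conversely, $\|c\|_{\ell^2}\le\|x+f\|_2\le C\|x+f\|_-$ for $x\in X_0$. These bounds give (A).

For $x\in X_0$, define $\hat F_i=(-\mathrm i\xi_i)^N\hat x/\omega$. Then $\sum_i\|F_i\|_2^2=\|x\|_-^2$, and $\|F_i\|_{H^1}\le C\|x\|_-$ by (3.5). Writing $G_{r,k}=2^{rd/2}G(2^r\cdot-k)$, we have
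$$(x,e_\lambda)_-=\langle F_i,\Psi^{S,i}_{r,k}\rangle/\|\psi^S\|_-,\qquad\lambda=(r,k,S),\ i\in S.$$
For compactly supported $G\in L^2$ and $F\in H^1$,
$$\sum_k\langle F,G_{r,k}\rangle^2=\Big(\int G\Big)^2\|F\|_2^2+O\big(2^{-r}\|F\|^2_{H^1}\big).$$
To see this, split $G$ into a multiple of the indicator of the unit cube and a function of mean zero, and use the Poincaré inequality for each part.

The integral of $\Psi^{S,i}$ is $\int\Psi$ if $S=\{i\}$, and is zero otherwise. Summing over $S$ gives (B). Finally, $H^1\subset L^b$ for some $b>2$, and Hölder's inequality on the support of $\Psi^{S,i}_{r,k}$ gives (C). $\square$

The next lemma controls, from both sides, how well a sparse random family of the $e_\lambda$ approximates a given vector. Let $\Gamma$ contain each index of level $j$ independently with probability $q_j$. Put $\Gamma_j=\Gamma\cap\Lambda_j$, and let $Y_{a,n}$ be the closed span of the $e_\lambda$ with $\lambda\in\Gamma$ and $a\le|\lambda|<n$.

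**Lemma 3.5** *Assume (A), (B), (C). Suppose either that $q_j=q>0$ for all $j$, in which case put $\varepsilon=Cq^{6/5}$, or that $q_j=O(1/j)$, in which case put $\varepsilon=0$. For every $x\in X_a$ there are random vectors $x_n,y_n\in X_n$, $n\ge a$, with $x_a=y_a=x$, such that*
$$x_{n+1}-x_n\in Y_{n,n+1},\qquad y_{n+1}-y_n\perp X_n,\qquad y_n\perp Y_{a,n},\tag{3.6}$$
$$\mathbb E\|x_n\|^2\le C\|x\|^2\exp\sum_{j=a}^{n-1}(\varepsilon-gq_j),\qquad\mathbb E\|y_n\|^2\le C\|x\|^2\exp\sum_{j=a}^{n-1}(\varepsilon+gq_j).\tag{3.7}$$
*If (C) is dropped and $q_j=q$, the same holds with the last bound replaced by $e^{Cq(n-a)}\|x\|^2$.*

**Proof** Let $\|x\|=1$. We first treat one block of levels $a\le j<a+m$, assuming that $q_j\le q\le1$ on the block and $m\le q^{-1/5}$. Sums over $\lambda$ refer to this block. Put $b_\lambda=(x,e_\lambda)$ and $\Sigma=q_a+\dots+q_{a+m-1}$. By (B),
$$\sum_\lambda q_{|\lambda|}b_\lambda^2=g\Sigma+O(q).$$

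Call a family $(u_\lambda)$ *Bessel* if $\|\sum_{\Lambda_j}c_\lambda u_\lambda\|^2\le C\sum c_\lambda^2$ on each level. For such a family, separating variance and mean gives
$$\mathbb E\Big\|\sum_{\lambda\in\Gamma}b_\lambda u_\lambda\Big\|^2\le\sum_\lambda q_{|\lambda|}b_\lambda^2\|u_\lambda\|^2+Cm^2q^2,\tag{3.8}$$
and $m^2q^2\le q$.

*Step 1: the primal vector.* The family $(e_\lambda)$ is Bessel by (A). Set $x_{a+m}=x-\sum_{\lambda\in\Gamma}b_\lambda e_\lambda$. Expanding the square and using (3.8), we obtain
$$\mathbb E\|x_{a+m}\|^2\le1-g\Sigma+Cq.\tag{3.9}$$

*Step 2: enforcing orthogonality.* By (A), the components orthogonal to $X_j$ of the $e_\lambda$, $\lambda\in\Lambda_j$, form a Riesz sequence. Its dual sequence $e_\lambda^*\in X_{j+1}\ominus X_j$ is Bessel. Define
$$R_jy=\sum_{\lambda\in\Gamma_j}(y,e_\lambda)e_\lambda^*,\qquad T_j=1-R_j .$$
Then $T_jy\perp e_\lambda$ for $\lambda\in\Gamma_j$, and $T_jy-y\perp X_j$. The Bessel bounds give, for fixed $y$,
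$$\|T_j\|\le C,\qquad\mathbb E\|R_jy\|^2\le Cq\|y\|^2,\qquad\mathbb E\|T_jy\|^2\le(1+Cq)\|y\|^2.\tag{3.10}$$
The choice $y_n=T_{n-1}\cdots T_ax$ already gives the dual vectors claimed without (C).

*Step 3: the sharp dual vector.* Let $e'_\lambda$ be the component of $e_\lambda$ orthogonal to $X_a$, and put $u_\lambda=e'_\lambda/\|e'_\lambda\|^2$. By (A), the norms $\|e'_\lambda\|$ are bounded below, so $(u_\lambda)$ is Bessel. We have $(u_\lambda,e_\lambda)=1$, and (C) gives $\|u_\lambda\|^2\le1+C\vartheta^{|\lambda|-a}$.

Let $v_l=\sum_{\lambda\in\Gamma_l}b_\lambda u_\lambda$ and $v=\sum_lv_l$. By the Bessel bound and (3.8),
$$\mathbb E\|v_l\|^2\le Cq,\qquad\mathbb E\|v\|^2\le g\Sigma+Cq.$$
Set $y_{a+m}=T_{a+m-1}\cdots T_a(x-v)$. Then $y_{a+m}\perp Y_{a,a+m}$ and $y_{a+m}-x\perp X_a$. Telescoping gives
$$y_{a+m}-x=-v+\sum_{j,l}T_{a+m-1}\cdots T_{j+1}\zeta_{jl},$$
where $\zeta_{jl}=R_jv_l$ for $l\ne j$, and $\zeta_{jj}=R_j(v_j-x)$.

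For $l\neq j$, independence and (3.10) give $\mathbb E\|\zeta_{jl}\|^2\le Cq^2$. For $l=j$, the coefficient of $e^*_\lambda$ in $\zeta_{jj}$ is
$$\mathbf 1_\Gamma(\lambda)\,\big[(v_j,e_\lambda)-b_\lambda\mathbf 1_\Gamma(\lambda)\big].$$
The bracket is independent of $\mathbf 1_\Gamma(\lambda)$, because $(u_\lambda,e_\lambda)=1$. Hence $\mathbb E\|\zeta_{jj}\|^2\le Cq(\mathbb E\|v_j\|^2+q)\le Cq^2$.

Now apply $T_{j+1},T_{j+2},\dots$ to $\zeta_{jl}$ in turn. Each factor except possibly $T_l$ is independent of the vector on which it acts. By (3.10), the second moment grows by a factor of at most $C(1+Cq)^m\le C$. There are $m^2$ terms, so
$$\mathbb E\|y_{a+m}\|^2\le1+\big(\sqrt{g\Sigma+Cq}+Cm^2q\big)^2\le1+g\Sigma+Cq.\tag{3.11}$$
The last inequality uses $\Sigma\le mq$ and $m^5q\le1$.

*Step 4: iteration.* Apply (3.9) and (3.11) to consecutive blocks, conditioning on the earlier levels.

If $q_j=q$, take $m=\lfloor q^{-1/5}\rfloor$. The errors $Cq$ up to level $n$ sum to at most $C+C(n-a)q^{6/5}$.

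If $q_j\le A/(j+1)$ with $A\ge1$, use $q=\min(1,A/(b+1))$ and $m=\lfloor q^{-1/5}\rfloor$ for the block starting at level $b$. Since $q\le2mq^{6/5}$ and $m\le b+1$, the errors sum to at most $C\sum_j(j+1)^{-6/5}<\infty$.

For $n$ inside a block, let $x_n$ be the partial sum in Step 1, to which (3.9) also applies. Let $y_n$ be the orthogonal projection onto $X_n$ of the dual vector at the end of the block. This costs at most a factor $e^{gmq}\le e^g$ in (3.7), and (3.6) holds by construction. $\square$

## 4 Recovery thresholds for the $H^s$ model

We use Lemma 3.5 in two ways. The *first setting* is that of Lemma 3.3, with $\Gamma$ the set of lost indices. The *second setting* is that of Lemma 3.4, with $\Gamma$ the set of received indices. In both, (A) shows that $Y_{a,n}$ consists of square summable combinations of wavelets, and so lies in $V_n$.

We start with an error bound. For $0\le|\lambda|<n$, let $M_{\lambda,n}$ be the least constant such that, for all $f\in H^s$,
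$$|\langle f,\psi_\lambda\rangle|\le M_{\lambda,n}\Big(2^{-ns}|f|_s+\Big(\sum_{\mu\notin I,\ |\mu|<n}\langle f,\psi_\mu\rangle^2\Big)^{1/2}\Big).$$

**Theorem 4.1** *There is a function $\tau:(0,1)\to(s_*,N)$ such that, for constant loss probability $p$ and $0<s\le N$,*
$$\mathbb E\,M_{\lambda,n}^2\le C\,4^{(n-|\lambda|)\tau(p)}.\tag{4.1}$$
*It satisfies*
$$\tau(p)=s_*+\frac{\gamma}{\log4}\,p+O(p^{6/5})\qquad(p\to0),\tag{4.2}$$
$$\tau(p)=N-\frac{\kappa}{\log4}(1-p)+O\big((1-p)^{6/5}\big)\qquad(p\to1).\tag{4.3}$$
*For the one-dimensional Haar basis, (4.2) is replaced by $\tau(p)-s_*\asymp p$.*

**Proof** Put $a=|\lambda|+1$. Let $f^\circ$ be the part of the wavelet expansion of $f$ over the received indices of levels $a,\dots,n-1$.

In the first setting, (3.1) and (3.3) show that the functional $\langle\cdot,\psi_\lambda\rangle$ on $V_a$ is represented by some $x\in X_a$ with $Q(x)\le C4^{-as_*}$. Take the dual vectors $y_n$ of this $x$. Since $P_nf-f^\circ\in P_af+Y_{a,n}$, (3.6) gives $\langle f,\psi_\lambda\rangle=Q(P_nf-f^\circ,y_n)$. Hence
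$$|\langle f,\psi_\lambda\rangle|\le C2^{ns_*}Q(y_n)^{1/2}\big(D_n(f)+\|f^\circ\|_2\big).\tag{4.4}$$
By (3.1) and (3.7), the bound (4.1) holds with $\tau=s_*+(\gamma p+Cp^{6/5})/\log4$. For the one-dimensional Haar basis it holds with $\tau=s_*+Cp$.

In the second setting, put $q=1-p$ and take $x=\psi_\lambda$, so that $\|x\|_-\le C2^{-aN}$. The function $f-f^\circ$ is $L^2$-orthogonal to $Y_{a,n}$. Therefore $\langle f,\psi_\lambda\rangle=\langle f-f^\circ,x_n\rangle$. Using (3.5) and the inequality
$$|\xi|^{-2s}\le C4^{-ns}\big(1+4^{nN}/\omega(\xi)\big),$$
we get
$$|\langle f,\psi_\lambda\rangle|\le C2^{nN}\|x_n\|_-\big(2^{-ns}|f|_s+\|f^\circ\|_2\big).$$
By (3.7), the bound (4.1) holds with $\tau=N-(\kappa q-Cq^{6/5})/\log4$.

For a small fixed $\bar p$, use the first value of $\tau$ when $p\le\bar p$ and the second when $p\ge1-\bar p$. In between, use $\tau(1-\bar p)$. This is allowed because $M_{\lambda,n}$ increases with $I$. $\square$

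To compare this with [4], suppose that only the received coefficients below level $n$ are available, with noise of $\ell^2$ norm at most $\eta$. Let $u$ fit these data to within $\eta$ and satisfy $|u|_s\le|z|_s$, as any minimizer under this constraint does. For $0\le|\lambda|<n$, Theorem 4.1 gives
$$\big(\mathbb E\,|\langle u-z,\psi_\lambda\rangle|^2\big)^{1/2}\le C\,2^{(n-|\lambda|)\tau(p)}\big(2^{-ns}|z|_s+\eta\big).\tag{4.5}$$
For $\tau(p)<s\le N$ and $\eta=0$, the error in each wavelet coefficient decays geometrically as finer levels arrive. This holds although the local sizes of the lost regions are almost surely unbounded.

**Theorem 4.2** *For every $p\in(0,1)$ we have $s_*<\sigma(p)\le\tau(p)<N$. The expansions (4.2) and (4.3) hold for $\sigma$, with the same modification for the one-dimensional Haar basis. Consequently*
$$p_c(s)=0\ \ (s\le s_*),\qquad0<p_c(s)<1\ \ (s_*<s<N),\qquad p_c(s)=1\ \ (s\ge N).$$

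**Proof** Let $\tau(p)<s\le N$. By (4.1), $\mathbb E\sum_n4^{-ns}M_{\lambda,n}^2<\infty$. So almost surely $2^{-ns}M_{\lambda,n}\to0$ for every $\lambda$ of nonnegative level. Every $f\in Z_s(I)$ then lies in $V_0$, and vanishes by (3.3). Thus $\sigma\le\tau$.

For the lower bounds we construct nonzero elements of $Z_s(I)$, where $0<s<N$. Fix an index $\lambda$ of level $a-1\ge0$. Suppose that $f_n\in V_n$, $n\ge a$, have their wavelet expansions supported in $I\cup\{\lambda\}$, and that
$$f_a=\psi_\lambda,\qquad P_nf_{n+1}=f_n,\qquad\sum_n4^{ns}\,\mathbb ED_n(f_n)^2<\infty.\tag{4.6}$$
By Lemma 3.1, $f_n$ almost surely converges in $L^2$ to a nonzero $f\in H^s$. If $\lambda\in I$, then $f\in Z_s(I)$. So exactness fails with positive probability, and hence almost surely.

In the first setting, take $x=\psi_\lambda$ and $f_n=x_n$. By (3.3) and (3.7), condition (4.6) holds if
$$s<s_*+(\gamma p-Cp^{6/5})/\log4.$$
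This does not require (C).

In the second setting, let $x\in X_a$ represent the functional $\langle\psi_\lambda,\cdot\rangle$ on $X_a$, which is bounded by (3.5). Using its dual vectors, put
$$f_n=\psi_\lambda+\sum_{a\le|\mu|<n}(y_n,\psi_\mu)_-\,\psi_\mu .$$
By (3.6), the coefficients in the sum do not depend on $n>|\mu|$, and they vanish for $\mu\notin I$.

Every $v\in X_n$ is the sum of $P_av\in X_a$ and a combination of wavelets of levels $a,\dots,n-1$. It follows that $\langle f_n,v\rangle=(y_n,v)_-$. Choose $v=(\Delta^N_{n,i})^*\Delta^N_{n,i}f_n$, where the star denotes the $L^2$ adjoint. Since $\|v\|_-\le2^{-nN}\|\Delta^N_{n,i}f_n\|_2$, we obtain
$$D_n(f_n)\le C2^{-nN}\|y_n\|_-.$$
By (3.7), condition (4.6) holds if $s<N-(\kappa q+Cq^{6/5})/\log4$, where $q=1-p$.

These lower bounds and $\sigma\le\tau$ prove the expansions. Monotonicity then gives $\sigma(p)>s_*$ for all $p$. The assertions about $p_c$ follow because $\sigma(p)\to s_*$ as $p\to0$ and $\sigma(p)\to N$ as $p\to1$. $\square$

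Inverting the expansions of $\sigma$ gives the formulas for $p_c$ stated in the introduction. At $s=s_*$, every finite loss is repaired, by (3.3), but no constant positive loss rate is. The next theorem locates the transition between these two cases.

**Theorem 4.3** *Exclude the one-dimensional Haar basis, and let $p_j=O(1/j)$. The $H^{s_*}$ model is almost surely exact if*
$$\sum_{n=1}^\infty\exp\big(-\gamma(p_0+\dots+p_{n-1})\big)=\infty,\tag{4.7}$$
*and is almost surely not exact otherwise.*

**Proof** Denote the terms of the series by $b_n$. We use the first setting, where now $\varepsilon=0$.

If the series converges, choose $\lambda$ of a level $a-1\ge0$ with $p_{a-1}>0$. The primal vectors of $x=\psi_\lambda$ satisfy $\mathbb EQ(x_n)=O(b_n)$. By (3.3), condition (4.6) holds with $f_n=x_n$ and $s=s_*$. Hence exactness fails almost surely.

If the series diverges, fix any $\lambda$ of level $a-1\ge0$. The vectors $y_n$ in (4.4) satisfy $\mathbb EQ(y_n)=O(1/b_n)$. For $f\in Z_{s_*}(I)$ we have $f^\circ=0$. Multiplying (4.4) by $b_n$, summing over $a\le n\le J$, and using the Cauchy–Schwarz inequality, we get
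$$\langle f,\psi_\lambda\rangle^2\le C\,U_J\sum_n4^{ns_*}D_n(f)^2,\qquad U_J=\frac{\sum_{n=a}^Jb_n^2\,Q(y_n)}{\big(\sum_{n=a}^Jb_n\big)^2}.$$
The series involving $f$ is finite by Lemma 3.1. The variable $U_J$ does not depend on $f$, and $\mathbb EU_J=O\big(1/\sum_{n=a}^Jb_n\big)\to0$. Fatou's lemma gives $\liminf_JU_J=0$ almost surely.

There are countably many $\lambda$. Therefore, almost surely, $Z_{s_*}(I)\subset V_0\cap H^{s_*}=\{0\}$. $\square$

## 5 An Example

We return to the $H^1$ model and compute the threshold for the four-tap Daubechies wavelet. Here $N=2$ and $\ell(t)=2-\cos t$. Since $\mathcal T1=4$, we have $w=1$, $\rho=4$ and $s_*=1$. The definition of $h$ gives $h(2t)=16\cos^2t\,(4-\cos^2t)$, that is,
$$h(t)=26+24\cos t-2\cos2t.$$
From $\mathcal T(\cos t)=-1-\cos t$ and $\mathcal T(\cos2t)=4\cos t$ we get $\nu(\cos t)=\nu(\cos2t)=-1/5$. Hence $\nu(h)=108/5$.

In one dimension,
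$$Q(\phi)=\int_{\mathbb T}(2-2\cos t)^2dt=6,\qquad Q(\psi)=8\int_{\mathbb T}(1-\cos t)^4(2+\cos t)\,dt=42.$$
In dimension $d$, it follows that $Q(\psi^{\{1\}})=42+6(d-1)$ and $\gamma=18/(5(d+6))$. For $p_j=\min(1,\theta/j)$, the terms of (4.7) are comparable to $n^{-\gamma\theta}$. This proves the following.

**Corollary 5.1** *For the four-tap Daubechies basis on $\mathbb R^d$, let coefficients be lost independently, with probability $\min(1,\theta/j)$ at level $j\ge1$. The $H^1$ model is almost surely exact if and only if*
$$\theta\le\frac{5(d+6)}{18}.$$

The threshold is $35/18$ for signals and $20/9$ for images. Table 5.1 lists the consequences of Theorem 4.2 for the three shortest Daubechies filters. Its last row uses $\ell(t)=\frac{19}4-\frac92\cos t+\frac34\cos2t$.

Table 5.1: Critical loss rates of the $H^1$ and $H^2$ models, in any dimension.

| Wavelet | $N$ | $w$ | $\rho$ | $s_*$ | $p_c(1)$ | $p_c(2)$ |
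|---|---|---|---|---|---|---|
| Haar | 1 | $1$ | 2 | $1/2$ | 1 | 1 |
| Four taps | 2 | $1$ | 4 | $1$ | 0 | 1 |
| Six taps | 3 | $9+\cos t$ | 9 | $3-\log_23$ | 0 | in $(0,1)$ |

**Conclusion and future work:** On signals smoother than the wavelet, an orthonormal wavelet expansion acts as an erasure code, and the $H^s$ model decodes it. The tolerable loss rate rises from 0 to 1 as $s$ moves from the Sobolev exponent to the number of vanishing moments. Exact recovery uses the received coefficients of all scales, and (4.5) shows what remains when only finitely many scales are available.

We have not determined whether $\sigma$ is continuous, what happens at $p=p_c(s)$ for $s_*<s<N$, or whether (4.1) holds for every exponent above $\sigma(p)$. The sharp constant in (4.2) for the one-dimensional Haar basis, and the extension to biorthogonal wavelets, are also left open.
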